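\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{The Critical Window for Almost Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times n$ binary matrix is $\epsilon$-almost $k$-separable if all but an $\epsilon$ fraction of the $k$-sets of columns are determined by the union of their supports. For $k=n^\theta$ with $0.409\ldots<\theta<1$, the least possible $m$ is known to be $(1+o(1))k\ln k/\ln^22$. We determine it to within $o(k)$. For $\theta>1/2$ it is
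\[
\frac{k}{\ln^22}\Big(\ln k-\ln\ln\frac1{1-\epsilon}+o(1)\Big),
\]
and for $\theta<1/2$ a further term $\ln\log_2k$ appears inside the bracket. The lower bounds hold for all matrices. It follows that the best success probability of nonadaptive group testing, over all designs and decoders, has a Gumbel limit in a window of $\Theta(k)$ tests.
\end{abstract}

\section{Introduction}

Take a binary matrix with $m$ rows and $n$ columns, choose $k$ columns, and record the rows in which at least one of them has a one. The matrix is \emph{separable} if this record always identifies the chosen columns, and \emph{almost separable} if it does so for most choices. In nonadaptive group testing the columns are items, the rows are pooled tests, and the chosen columns are the defective items.

Aldridge, Baldassini and Gunderson \cite{ABG} proved that $O(k\log n)$ rows suffice for almost separability, with explicit constants. The best leading constant has since been found \cite{CGHL1,CGHL2,BPS}. It changes form at $k=n^{\theta_c}$, where
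\[
\theta_c=\frac{\ln2}{1+\ln2}=0.409\ldots.
\]
Below this point the counting bound $\log_2\binom nk$ is asymptotically correct. Above it, about $k\ln k/\ln^22$ rows are necessary and sufficient. These results have an error term $o(k\log k)$, which hides the dependence on the permitted fraction $\epsilon$ of failures.

Our main result (Theorem \ref{main}) reduces the error term above $n^{\theta_c}$ to $o(k)$, except when $k$ is within logarithmic factors of $\sqrt n$ or of $n$. This gives the dependence on $\epsilon$. It also reveals a transition at $k\approx\sqrt n$ that is invisible at first order: below it, every matrix needs about $k\ln\ln k/\ln^22$ additional rows.

A familiar random construction attains these values. The main work is to show that no other matrix does better. Earlier converses bound the expected number of certain local obstructions, and then pass to a sparse independent subfamily of them. That step loses too much for our purpose. We show instead that in any nearly optimal matrix the obstructions do not cluster, so that all of them can be counted.

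Sections \ref{sep} and \ref{alm} give definitions, earlier work and the main theorem. Section \ref{proof} contains the proof, with two calculations deferred to appendices. Section \ref{gt} treats group testing.

\section{Separable matrices}\label{sep}

Let $\mat A\in\{0,1\}^{m\times n}$. Write $S_i$ for the set of rows in which column $i$ has a one, and $S(\K)=\bigcup_{i\in\K}S_i$. We say that $\K$ \emph{covers} the rows in $S(\K)$.

\begin{definition}
The \emph{multiplicity} of a $k$-set $\K$ of columns is the number of $k$-sets $\L$, including $\K$ itself, with $S(\L)=S(\K)$. The matrix is \emph{$k$-separable} if every multiplicity is $1$.

The \emph{private rows} of $i\in\K$ are those in $S_i\setminus S(\K\setminus\{i\})$. The set $\K$ is \emph{$J$-fragile} if some member has at most $J$ private rows.
\end{definition}

Separability is expensive, since it requires about $k$ times more rows than the counting bound when $k$ is small \cite{DR,CH}. For almost separability, fragile sets will be the only obstruction that matters. The next lemma explains why they are an obstruction.

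\begin{lemma}\label{count}
Let $J\in\{0,1\}$ and $N\ge1$. In any $m\times n$ matrix, the fraction of $k$-sets that are $J$-fragile and have multiplicity at most $N$ is at most
\[
\frac{N(m+1)^Jk}{n-k+1}.
\]
\end{lemma}

\begin{proof}
Such a set has the form $\K'\cup\{i\}$, with union $S(\K')\cup Q$ for some set $Q$ of at most $J$ rows. There are at most $\binom n{k-1}(m+1)^J$ pairs $(\K',Q)$. All sets arising from one pair have the same union, so at most $N$ of them have multiplicity at most $N$. Now divide by $\binom nk$.
\end{proof}

When $m\approx k\log k$, the bound is small for $J=0$ as soon as $k=o(n)$. For $J=1$ it is small only when $k$ is below about $\sqrt n$. This is the source of the new transition.

\section{Almost separable matrices}\label{alm}

\begin{definition}[\cite{ABG}]
A matrix is \emph{$\epsilon$-almost $k$-separable} if at most $\epsilon\binom nk$ of the $k$-sets have multiplicity greater than $1$. Let $M_\epsilon(n,k)$ be the least number of rows of such a matrix with $n$ columns.
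\end{definition}

For fixed $k$, Malyutov \cite{Mal} and Seb\H o \cite{Seb} showed that $(1+o(1))k\log_2n$ rows suffice. The main theorem of \cite{ABG} covers all $k=o(n)$. In the range we study, it gives $(1+o(1))\frac{\ee}{2}k\ln(nk)$ rows. Scarlett and Cevher \cite{SC} reached the counting bound to first order for $k$ up to $n^{1/3}$. Johnson, Aldridge and Scarlett \cite{JAS} obtained improvements from columns of nearly constant weight.

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL1,CGHL2} then settled the first order for $k=n^\theta$, and Bay, Price and Scarlett \cite{BPS} extended this to general $k$. In our notation, for fixed $\epsilon\in(0,1)$ and $k\to\infty$ with $k=o(n/\log n)$, their results give
\begin{equation}\label{known}
M_\epsilon(n,k)=(1+o(1))\max\Big\{k\log_2\frac nk,\ \frac{k\ln k}{\ln^22}\Big\}.
\end{equation}
We know of no sharper estimate of the second branch that is valid for all matrices. Throughout the paper, $\ell=\ln n$.

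\begin{theorem}\label{main}
Fix $\epsilon\in(0,1)$ and $\delta>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\sqrt n\,\ell^3\le k\le n/\ell^4$, then
\[
M_\epsilon(n,k)=\frac{k}{\ln^22}\Big(\ln k-\ln\ln\frac1{1-\epsilon}+o(1)\Big).
\]
\item[(b)] If $n^{\theta_c+\delta}\le k\le\sqrt n/\ell$, then
\[
M_\epsilon(n,k)=\frac{k}{\ln^22}\Big(\ln k+\ln\log_2k-\ln\ln\frac1{1-\epsilon}+o(1)\Big).
\]
\end{enumerate}
\end{theorem}

We prove this as a limit law. Let $\mathrm{un}(\mat A)$ be the fraction of $k$-sets of multiplicity $1$. Let $\mathrm{im}(\mat A)$ be the number of distinct unions $S(\K)$ of $k$-sets, divided by $\binom nk$. Clearly $\mathrm{un}(\mat A)\le\mathrm{im}(\mat A)$.

\begin{theorem}\label{limit}
Put $J=0$ in range (a) and $J=1$ in range (b). Fix $x\in\mathbb R$, and suppose that
\begin{equation}\label{m}
m=\frac{ka}{\ln^22},\qquad a=\ln k+J\ln\log_2k+x+o(1).
\end{equation}
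Then the maxima of $\mathrm{un}(\mat A)$ and of $\mathrm{im}(\mat A)$ over all $m\times n$ binary matrices both tend to $\exp(-\ee^{-x})$.
\end{theorem}

Adding zero rows changes neither quantity. So Theorem \ref{main} follows by taking $x$ slightly above and slightly below $-\ln\ln\frac1{1-\epsilon}$.

\section{Proof of main result}\label{proof}

In this section $m$ and $a$ satisfy \eqref{m}, $J\in\{0,1\}$, and $n^{\theta_c+\delta}\le k\le n/\ell^4$. Thus $m=\Theta(k\ell)$ and $k\ee^{-a}(\log_2k)^J\to\ee^{-x}$. All error terms are uniform in the matrix.

We use two standard inequalities. Harris's inequality says that increasing events of a Poisson process are positively correlated \cite{LP}. McDiarmid's inequality \cite{McD} says that a function of $N$ independent variables, each able to change it by at most $c$, deviates from its mean by $y$ or more with probability at most $2\exp(-2y^2/(Nc^2))$.

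We also use one fact from calculus. The function $u\ln u-(1-u)\ln(1-u)$ is strictly concave on $[1/2,1]$ and vanishes at both ends, so
\begin{equation}\label{calc}
u\ln u-(1-u)\ln(1-u)>0\qquad(1/2<u<1).
\end{equation}
Put $f(\nu)=-\nu\ln(1-\ee^{-\nu})$, which is $\ln u\ln(1-u)$ for $u=\ee^{-\nu}$. Differentiating and using \eqref{calc} shows that $f$ has a unique maximum, $f(\ln2)=\ln^22$, and that $f''(\ln2)<0$. Hence
\begin{equation}\label{quad}
\ln^22-f(\nu)=\Theta\big(\min\{1,(\nu-\ln2)^2\}\big).
\end{equation}

\subsection{A random construction}\label{constr}

Put $d=\lfloor m\ln2/k\rfloor$ and $r=\lfloor m/d\rfloor$. Form $d$ disjoint blocks of $r$ rows, and leave any remaining rows zero. Each column has a single one in each block, all positions being uniform and independent. This is a standard constant column weight design; compare \cite{KS,JAS}.

Fix a $k$-set $\K$, and let $w_i$ be the number of private rows of $i\in\K$. Then $w_i\sim\mathrm{Bin}(d,1-q)$, where $q=1-(1-1/r)^{k-1}$. Since $kd/m=\ln2+O(1/\ell)$, equation \eqref{quad} gives
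\begin{equation}\label{qd}
q=\tfrac12+O(1/\ell),\qquad d\ln q=-\frac mk\,f\Big(\frac{kd}m\Big)+o(1)=-a+o(1).
\end{equation}

\begin{lemma}\label{poisson}
The probability that $\K$ is not $J$-fragile tends to $\exp(-\ee^{-x})$.
\end{lemma}

\begin{proof}
By \eqref{qd},
\[
k\Pr(w_i\le J)=kq^d\Big(1+Jd\,\frac{1-q}q\Big)\to\ee^{-x}.
\]
Fix $s$ members of $\K$. In one block, any given $j$ of them all have private rows with probability
\[
\frac{r(r-1)\cdots(r-j+1)}{r^j}\Big(1-\frac jr\Big)^{k-j}=(1-q)^j+O_s(1/k).
\]
By inclusion and exclusion, each of the $2^s$ patterns of private and non-private rows in that block has $1+O_s(1/k)$ times the probability it would have under independence. The blocks are independent and $d=o(k)$. So the $s$th factorial moment of $|\{i\in\K:w_i\le J\}|$ tends to $\ee^{-sx}$, and this count is asymptotically Poisson with mean $\ee^{-x}$.
\end{proof}

\begin{lemma}\label{overlap}
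Suppose that $J=1$, or that $J=0$ and $k\ge\sqrt n\,\ell^3$. Then the probability that $\K$ is not $J$-fragile but has multiplicity greater than $1$ tends to $0$.
\end{lemma}

The proof is a union bound, given in Appendix \ref{appA}.

\subsection{Fragile sets in an arbitrary matrix}

The lower bound rests on the following statement.

\begin{proposition}\label{converse}
In every $m\times n$ matrix, the fraction of $k$-sets that are not $J$-fragile is at most $\exp(-\ee^{-x})+o(1)$.
\end{proposition}

Bounding the chance that a column has no private row by Harris's inequality, and then maximising $f$, is an idea of M\'ezard, Tarzia and Toninelli \cite{MTT} and Aldridge \cite{Ald}. Passing to a denser problem and discarding large rows and columns follows \cite{CGHL2}. Our additions are the structural Lemmas \ref{regular} and \ref{clump}, and their use through Lemma \ref{harris}.

\paragraph{Reduction to a local problem.}
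Put $p=\ell^{-3}$, and choose a uniformly random set $U$ of $\lfloor k(1-\ell^{-2})/p\rfloor$ columns. Place an independent Poisson$(p)$ number of points on each column of $U$, and let $\K_0$ be the set of occupied columns. With probability $1-o(1)$ we have $|\K_0|\le k$. Given its size, $\K_0$ is uniform, so it can then be extended to a uniform $k$-set. Supersets of $J$-fragile sets are $J$-fragile. It therefore suffices to bound the probability that $\K_0$ is not $J$-fragile, for each fixed $U$.

We prune the matrix formed by the columns in $U$ in three steps.
\begin{enumerate}
\item Delete the rows with more than $3\ell/p$ ones. With probability $1-o(1)$, each of them meets at least two members of $\K_0$, and so is not private.
\item There remain $O(|U|\ell^2)$ ones. Delete the $O(|U|\ell^{-2})$ columns with more than $\ell^4$ of them.
\item While some row has exactly one one, delete that row and that column. This removes at most $m=O(|U|\ell^{-2})$ columns. Finally, delete the empty rows.
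\end{enumerate}
Let $V$ be the set of surviving columns, and let $\PP$ be the process of points on $V$. Outside the exceptional event in step 1, if the occupied columns of $V$ form a $J$-fragile set in the pruned matrix, then $\K_0$ is $J$-fragile. From now on $S_i$ refers to the pruned matrix.

The \emph{mass} of a set of columns is $p$ times its size. The mass of $V$ is $\kappa=k(1-O(\ell^{-2}))$. If row $t$ has $\deg t$ ones, put
\[
\nu_t=p(\deg t-1)\ge p,\qquad q_t=1-\ee^{-\nu_t}.
\]
Let $\PP^i$ be $\PP$ with the points on column $i$ removed. It covers a given $t\in S_i$ with probability $q_t$. Define
\begin{gather*}
D_i=\{S_i\subseteq S(\PP^i)\},\qquad H_i=\prod_{t\in S_i}q_t,\qquad \sigma_i=\ln\frac{\Pr(D_i)}{H_i},\\
B_i=\{i\text{ is occupied and }|S_i\setminus S(\PP^i)|\le J\}.
\end{gather*}
The events $B_i$ are increasing, and we must bound the probability that none occurs. Harris's inequality gives $\sigma_i\ge0$. It also gives $\Pr(D_i)\ge\Pr(R\subseteq S(\PP^i))\prod_{t\in S_i\setminus R}q_t$ for $R\subseteq S_i$, that is,
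\begin{equation}\label{slack}
\Pr\big(R\subseteq S(\PP^i)\big)\le\ee^{\sigma_i}\prod_{t\in R}q_t.
\end{equation}

Two columns are \emph{neighbours} if they share a row, and \emph{close} if they are neighbours or have a common neighbour. A column has at most $3\ell^8$ neighbours, so we can colour $V$ with $10\ell^{16}$ colours in such a way that close columns get different colours. The events $B_i$ within a colour class are independent, and $\Pr(B_i)\ge p\Pr(D_i)/2$. If $\sum_ip\Pr(D_i)>\ell^{17}$, then in some class these probabilities sum to at least $\ell/20$, and some $B_i$ occurs with probability $1-o(1)$. We may therefore assume that
\begin{equation}\label{crude}
\sum_{i\in V}p\Pr(D_i)\le\ell^{17}.
\end{equation}

\paragraph{Regular columns.}
Under \eqref{crude}, the bound from Harris's inequality is nearly tight for most columns, and this forces structure. Call a row $t$
\begin{itemize}
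\item \emph{dense} if $\nu_t>6\ln\ell$;
\item \emph{balanced} if $|\nu_t-\ln2|\le\ell^{-0.1}$;
\item \emph{good} if it is balanced and, for every other balanced row $s$, the columns containing both $s$ and $t$ have mass less than $1/4$;
\item \emph{poor} if it is neither good nor dense.
\end{itemize}
Let $T_i$ be the set of balanced rows in $S_i$, and put
\[
u_i=\sum_{v\ne i}p\,|S_v\cap T_i|\,\ind\{|S_v\cap T_i|\ge2\}.
\]
Call column $i$ \emph{regular} if $\sigma_i\le\ell^{0.1}$, $|\ln(kH_i)|\le\ell^{0.1}$, and $S_i$ contains at most $\ell^{0.3}$ poor rows.

\begin{lemma}\label{regular}
Assume \eqref{crude}. Then
\[
\sum_{i\text{ regular}}pH_i\ge(1-o(1))\,k\ee^{-a}.
\]
Moreover, there is $h=O(\ell^{0.1})$ such that every regular $i$ satisfies
\[
|T_i|=(1+o(1))\log_2k,\qquad u_i\le h,\qquad |S_v\cap T_i|\le h\ \text{ for all }v\ne i.
\]
\end{lemma}

The proof is in Appendix \ref{appB}.

\paragraph{Covering a column by witnesses.}
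Fix $i$. A \emph{witness} $\omega_t$ for $t\in S_i$ is a uniformly random column, other than $i$, containing $t$. Witnesses are independent of each other and of $\PP$. For $R\subseteq S_i$, let $W_R$ consist of one point on $\omega_t$ for each $t\in R$.

\begin{lemma}\label{harris}
Let $F,G\ge0$ be bounded functions of the configuration on $V\setminus\{i\}$, with $F$ decreasing and $G$ increasing. For every $R\subseteq S_i$,
\[
\E\big[\ind\{R\subseteq S(\PP^i)\}\,G(\PP^i)F(\PP^i)\big]\ge\Big(\prod_{t\in R}q_t\Big)\,\E\big[G(\PP^i)F(\PP^i+W_R)\big].
\]
\end{lemma}

\begin{proof}
First let $R=\{t\}$. Let $Z$ be Poisson$(\nu_t)$, and let $Z'$ have the law of $Z$ conditioned to be positive. Then $Z'$ stochastically dominates $Z$. It is dominated by $Z+1$, since $\Pr(Z'=j)/\Pr(Z+1=j)=\nu_t/(jq_t)$ decreases in $j$. The quantile coupling therefore has $Z\le Z'\le Z+1$.

The points of $\PP^i$ on columns containing $t$ can be taken to be the first $Z$ terms of a sequence of independent uniform such columns. Taking the first $Z'$ terms instead gives a process $\PP'$ with the law of $\PP^i$ conditioned to cover $t$. Let $\omega_t$ be term $Z+1$, which is uniform and independent of $\PP^i$. Then $\PP^i\le\PP'\le\PP^i+\omega_t$, so
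\[
G(\PP')F(\PP')\ge G(\PP^i)F(\PP^i+\omega_t).
\]
This proves the case $R=\{t\}$. For general $R$, apply this case to one row at a time. At each step, absorb the indicator of the remaining rows into $G$, and replace $F$ by its average over the witnesses already added.
\end{proof}

The next lemma says that covering one regular column in this way almost never causes trouble for another.

\begin{lemma}\label{clump}
Let $i\ne j$ be regular, and let $W$ consist of witnesses for all the rows of $S_i$ that are not dense. For large $n$, the configuration $\PP^i+W+i$ lies in $B_j$ with probability at most $\ee^{-\sqrt\ell}$.
\end{lemma}

\begin{proof}
Let $R$ be the set of rows of $T_j$ that are not covered by $i$ or by any witness other than $j$. We first show that $R$ is large.

For good $t\in S_i$ and $s\in T_j\setminus S_i$, put $\pi_{ts}=\Pr(\omega_t\ne j,\ s\in S_{\omega_t})$. Since $t$ is good, $\pi_{ts}\le1/(4\nu_t)\le1/2$. Each column containing $t$ equals $\omega_t$ with probability at most $2p$. Separating the witnesses that meet $T_j$ at most once from the others, and using Lemma \ref{regular}, we get
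\begin{align*}
\sum_{t,s}\pi_{ts}&\le|T_i|+2\sum_{v\ne i,j}p\,|S_v\cap T_i|\,|S_v\cap T_j|\,\ind\{|S_v\cap T_j|\ge2\}\\
&\le|T_i|+2hu_j=O(\ell).
\end{align*}
Also $|T_j\setminus S_i|=\Theta(\ell)$. By convexity, the expected number of rows of $T_j\setminus S_i$ missed by all those witnesses of good rows that differ from $j$ is
\[
\sum_s\prod_t(1-\pi_{ts})\ge\sum_s4^{-\sum_t\pi_{ts}}\ge c\ell
\]
for a constant $c>0$. This number depends on $O(\ell)$ witnesses, each of which can change it by at most $h$. By McDiarmid's inequality it is at least $c\ell/2$, except with probability $\exp(-\Omega(\ell^{0.8}))$. The witnesses of poor rows remove at most $\ell^{0.3}h=o(\ell)$ further rows. So $|R|\ge c\ell/3$ outside this exceptional event.

Now condition on such a $W$. For $B_j$ to hold, $\PP^j$ must cover all but at most one row of $R$. Balanced rows have $q_t\le0.6$. So by \eqref{slack} this has probability at most $|R|\,\ee^{\sigma_j}\,0.6^{|R|-1}=\ee^{-\Omega(\ell)}$.
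\end{proof}

We finish with a differential inequality for a generating function, in the manner of Janson \cite{Jan} and of the coupling approach to Poisson approximation \cite{BHJ}.

\begin{proof}[Proof of Proposition \ref{converse}]
Let $X$ be the number of regular $i$ for which $B_i$ holds. Put $X_i=X-\ind_{B_i}$ and $\phi(z)=\E z^X$ for $0\le z\le1$. Then
\[
\phi'(z)=\sum_{i\text{ regular}}\E\big[\ind_{B_i}z^{X_i}\big].
\]
Fix a regular $i$. Let $X^*$ count the events $B_j$ that occur, over regular $j\ne i$ not close to $i$. It does not depend on the points on $i$ or on its neighbours, and $\E z^{X^*}\ge\phi(z)$. With $W$ as in Lemma \ref{clump}, a union bound over the close columns gives
\begin{equation}\label{far}
\Pr\big(X_i(\PP^i+W+i)\ne X^*\big)\le10\ell^{16}\ee^{-\sqrt\ell}=o(1).
\end{equation}
Let $G$ be the indicator that all dense rows of $S_i$ are covered. Then $\E G(\PP^i)\ge1-\ell^4\ell^{-6}$. Let $R_0$ be the set of the other rows of $S_i$.

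Suppose first that $J=0$. Condition on $i$ being occupied, and apply Lemma \ref{harris} with $R=R_0$ and $F(\cdot)=z^{X_i(\cdot+i)}$. Together with \eqref{far}, this gives
\[
\E\big[\ind_{B_i}z^{X_i}\big]\ge(1-\ee^{-p})H_i\,(\phi(z)-o(1)).
\]

Now suppose that $J=1$. The event $B_i$ contains the disjoint events, indexed by $t\in T_i$, that $i$ is occupied and $S_i\setminus S(\PP^i)=\{t\}$. For each $t$, apply Lemma \ref{harris} with
\[
R=R_0\setminus\{t\},\qquad F(\cdot)=\ind\{t\notin S(\cdot)\}\,z^{X_i(\cdot+i)}.
\]
Let $\alpha_t$ be the probability that $W_R$ covers $t$. The event $t\notin S(\PP^i)$ has probability $1-q_t$ and is independent of $X^*$. Hence
\[
\E\big[\ind_{B_i}z^{X_i}\big]\ge(1-\ee^{-p})\sum_{t\in T_i}\frac{H_i}{q_t}\big((1-q_t)\phi(z)-\alpha_t-o(1)\big).
\]
Separating the balanced rows $s\in R_0$ from the others, we have
\[
\sum_{t\in T_i}\alpha_t\le\sum_{s\in R_0}\E\big|(S_{\omega_s}\cap T_i)\setminus\{s\}\big|\le2hu_i+\ell^{0.3}h=o(\ell).
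\]
Also $q_t=1/2+o(1)$ on $T_i$, and $|T_i|=(1+o(1))\log_2k$.

In both cases, then,
\[
\E\big[\ind_{B_i}z^{X_i}\big]\ge pH_i(\log_2k)^J\,(\phi(z)-\eta_n),
\]
where $\eta_n\to0$ and $\eta_n\ge0$ does not depend on $i$ or $z$. Summing over $i$ gives $\phi'\ge\Lambda(\phi-\eta_n)$, where by Lemma \ref{regular}
\[
\Lambda=(\log_2k)^J\sum_{i\text{ regular}}pH_i\ge\ee^{-x}-o(1).
\]
Thus $(\phi(z)-\eta_n)\ee^{-\Lambda z}$ is nondecreasing on $[0,1]$. Since $\phi(1)=1$, we get
\[
\Pr(X=0)=\phi(0)\le\ee^{-\Lambda}+\eta_n\le\exp(-\ee^{-x})+o(1).\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{limit}]
By Lemmas \ref{poisson} and \ref{overlap}, the random matrix of Section \ref{constr} has $\E\,\mathrm{un}(\mat A)\ge\exp(-\ee^{-x})-o(1)$. So some matrix does at least this well.

Conversely, $\mathrm{im}(\mat A)$ is the average over $k$-sets of the reciprocal of the multiplicity. For any fixed $N$, Proposition \ref{converse} and Lemma \ref{count} give
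\[
\mathrm{im}(\mat A)\le\exp(-\ee^{-x})+o(1)+\frac{N(m+1)^Jk}{n-k+1}+\frac1N.
\]
The third term is $O(N\ell^{-4})$ in range (a) and $O(N/\ell)$ in range (b). Let $n\to\infty$, and then $N\to\infty$.
\end{proof}

\section{Rates for nonadaptive group testing}\label{gt}

Suppose that the defective set $\K$ is a uniformly random $k$-set and that a decoder observes $S(\K)$. The decoder can be correct for at most one set with each union, and this can be achieved. The best success probability with design $\mat A$ is therefore exactly $\mathrm{im}(\mat A)$. Randomising the design or the decoder only averages success probabilities. The \emph{rate} of a design is $\log_2\binom nk/m$; see \cite{AJS} for background.

\begin{corollary}
In ranges (a) and (b), with $m$ as in \eqref{m}, the best success probability of nonadaptive group testing tends to $\exp(-\ee^{-x})$. The least number of tests for error probability at most $\epsilon$ is $M_\epsilon(n,k)+o(k)$.

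In particular, let $k=\lceil n^{1-\beta}\rceil$ with $0<\beta<1/(1+\ln2)$ and $\beta\ne1/2$. Then the best rate at error probability $\epsilon$ is
\[
\frac{(\ln2)\,(\ln(n/k)+1)}{\ln k+\ind\{\beta>1/2\}\ln\log_2k-\ln\ln\frac1{1-\epsilon}}+o\Big(\frac1{\ln n}\Big).
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{limit} with $\ln\binom nk=k(\ln(n/k)+1+o(1))$.
\end{proof}

In range (a) the optimum is attained by a simple decoder. The \texttt{DD} algorithm \cite{ABJ} discards every item that appears in a negative test. It then outputs each item that is the only remaining one in some test. It was shown in \cite{JAS,CGHL2} to be optimal to first order in this range.

\begin{corollary}\label{dd}
In range (a), \texttt{DD} applied to the design of Section \ref{constr} succeeds with probability tending to $\exp(-\ee^{-x})$. It is thus optimal among all designs and decoders to within $o(k)$ tests.
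\end{corollary}

The proof is at the end of Appendix \ref{appA}.

\section{Conclusions and further work}

We have found $M_\epsilon(n,k)$ to within $o(k)$ for almost the whole range in which the second term of \eqref{known} dominates. For $k\le n^{\theta_c}$ our results add nothing to \eqref{known}.

For $\sqrt n/\ell<k<\sqrt n\,\ell^3$, our proofs give the formula in Theorem \ref{main}(a) as a lower bound and the formula in (b) as an upper bound. These differ by $O(k\ln\ln k)$, and we have not determined how one changes into the other. Nor do we know whether a polynomial-time decoder can reach the bound in range (b). The spatially coupled scheme of \cite{CGHL2} does so to first order.

\appendix

\section{The overlap probability}\label{appA}

As in \cite{CGHL1}, we treat separately the competing sets that are near to $\K$ and those that are far from it.

For $\B\subseteq\K$, let $z_b(\B)$ be the number of rows of block $b$ covered by $\B$, and put $y_b=z_b(\K)$. Let $n_w$ be the number of $i\in\K$ with $w_i=w$. With probability $1-o(1)$ the columns in $\K$ have the following properties.
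\begin{enumerate}
\item[(E1)] $y_b=rq+O(\ell\sqrt k)$ for every $b$.
\item[(E2)] $n_w\le\ell^2\binom dw$ for every $w$.
\item[(E3)] $\sum_b|z_b(\B)-r(1-2^{-|\B|/k})|\le m\ell^{-1/4}$ for every $\B\subseteq\K$.
\end{enumerate}
Property (E1) follows from McDiarmid's inequality. For (E2), equation \eqref{qd} gives $\E n_w=kq^d\binom dw((1-q)/q)^w=O(\binom dw)$, and we apply Markov's inequality to each of the $O(\ell)$ values of $w$. The sum in (E3) has mean $O(m/\ell)$. It depends on at most $kd\le m$ independent choices, each with effect at most $1$. So it is too large with probability $\exp(-\Omega(k\sqrt\ell))$, which allows a union bound over the $2^k$ sets $\B$.

Condition on columns in $\K$ that satisfy (E1)--(E3) and for which $\K$ is not $J$-fragile. Call the other columns \emph{fresh}. By (E1) and \eqref{qd}, a fresh column lies inside $S(\K)$ with probability
\begin{equation}\label{inside}
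\prod_b\frac{y_b}r=(1+o(1))q^d=O(1/k).
\end{equation}
Given this, it picks a uniform row of $S(\K)$ independently in each block, and there are $y_b\ge k/2$ choices.

\begin{proof}[Proof of Lemma \ref{overlap}]
We bound the expected number of $k$-sets $\L\ne\K$ with $S(\L)=S(\K)$. Put $\C=\K\setminus\L$ and $c=|\C|$.

\emph{Case 1: $c\le k/100$.} The $c$ fresh columns of $\L$ must lie inside $S(\K)$. They must also cover the $w=\sum_{i\in\C}w_i$ private rows of the members of $\C$. Summing over the $c^w$ ways of assigning these rows to columns shows that this has probability at most $(O(1/k))^c\zeta^w$, where $\zeta=2c/k$. By (E2), and since every $w_i>J$,
\[
\sum_{i\in\K}\zeta^{w_i}\le\ell^2\sum_{w>J}\frac{(d\zeta)^w}{w!}\le\ell^2(d\zeta)^{J+1}\ee^{d\zeta}.
\]
Summing over $\C$ and over the choice of fresh columns, the contribution of a given $c$ is at most
\[
\frac1{(c!)^2}\Big(O\Big(\frac nk\Big)\,\ell^2(d\zeta)^{J+1}\ee^{d\zeta}\Big)^c
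\le\Big(O(1)\,\frac{\ell^{J+3}n}{k^{J+2}}\,c^{J-1}\ee^{2dc/k}\Big)^c.
\]
Note that $\ee^{2dc/k}\le n^{0.03}$ for large $n$. If $J=1$, then $n/k^3\le n^{-0.2}$, so the last bracket is $o(1)$ uniformly in $c$. If $J=0$, then $\ell^3n/k^2\le\ell^{-3}$. Moreover $c^{-1}\ee^{2dc/k}$ is at most $\ee^2$ when $c\le k/d$, and at most $dn^{0.03}/k\le1$ otherwise. So the bracket is again $o(1)$. The sum over $c\ge1$ therefore tends to $0$.

\emph{Case 2: $c>k/100$.} Put $\B=\K\cap\L$ and $\xi=|\B|/k$. In block $b$, consider the set of rows outside $S(\B)$ that the fresh columns of $\L$ cover. Its law is invariant under permutations of those $r-z_b(\B)$ rows. Hence
\[
\Pr\big(S(\L)=S(\K)\big)\le\prod_b\binom{r-z_b(\B)}{r-y_b}^{-1}.
\]
Let $h_2$ be the binary entropy function. Use Stirling's formula, (E3), and the uniform continuity of $(u,v)\mapsto uh_2(v/u)$ on $0\le v\le u\le1$. They show that the product is $2^{-m\Phi(\xi)+o(m)}$, where $\Phi(\xi)=2^{-\xi}h_2(2^{\xi-1})$. With $u=2^{\xi-1}$, inequality \eqref{calc} gives
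\[
\Phi(\xi)-(1-\xi)=\frac{u\log_2u-(1-u)\log_2(1-u)}{2u}\ge0.
\]
The number of sets $\L$ with this value of $c$ is at most
\[
2^k(\ee n/c)^c=2^{(1-\xi)k\log_2(n/k)+O(k)}.
\]
Since $k\ge n^{\theta_c+\delta}$, we have $k\log_2(n/k)\le(1-\delta')m$ for some constant $\delta'>0$. As $1-\xi>1/100$, this case contributes $2^{-\Omega(m)}$ in total.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dd}]
Keep the conditioning above, with $J=0$. The algorithm never outputs a nondefective item. It misses $i\in\K$ only if each private row of $i$ belongs to a fresh column lying inside $S(\K)$.

By \eqref{inside}, the expected number of such columns containing $g\ge1$ given rows is at most $O(n/k)(2/k)^g\le(Cn/k^2)^g$, for a constant $C$. Sum over the at most $d^{w_i}$ partitions of the private rows of $i$, using distinct columns for distinct parts. This shows that $i$ is missed with probability at most $(Cdn/k^2)^{w_i}$. By (E2), the expected number of missed items is at most
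\[
\ell^2\big((1+Cdn/k^2)^d-1\big)=O(\ell^4n/k^2)=o(1).
\]
Lemma \ref{poisson} now gives the lower bound on the success probability, and Theorem \ref{limit} gives the upper bound.
\end{proof}

\section{The structure of nearly optimal matrices}\label{appB}

We first show that overlaps between columns make Harris's inequality lossy.

\begin{lemma}\label{gain}
For large $n$, every $i\in V$ satisfies $u_i=O(\sigma_i)$, and $|S_v\cap T_i|=O(\sigma_i+\ln\ell)$ for all $v\ne i$.
\end{lemma}

\begin{proof}
The set $R=S_v\cap T_i$ is covered whenever $v$ is occupied. So \eqref{slack} gives $p/2\le\ee^{\sigma_i}0.6^{|R|}$, which proves the second claim.

For the first, let $\mathcal M$ be the set of columns $v\ne i$ that meet $T_i$ at least twice. For $t\in T_i$, let $\mu_t\le\nu_t\le1$ be the mass of the members of $\mathcal M$ that contain $t$. Then $\sum_t\mu_t=u_i$, and $\mathcal M$ has mass at most $u_i/2$.

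Fix a small constant $\gamma>0$. Write $\PP^i=\PP_1+\PP_2$ as a sum of independent Poisson processes, where $\PP_1$ has intensity $\gamma p$ on each column of $\mathcal M$ and zero elsewhere. Harris's inequality, applied to $\PP_2$, gives
\[
\Pr\big(T_i\subseteq S(\PP^i)\big)\ge\E\,\ee^{\Psi},\qquad
\Psi=\sum_{t\in T_i\setminus S(\PP_1)}\ln\big(1-\ee^{-\nu_t+\gamma\mu_t}\big).
\]
Let $\E'$ denote expectation when the intensity of $\PP_1$ is doubled. The relative entropy of the doubled process with respect to the original is at most $(2\ln2-1)\gamma u_i/2$. By Jensen's inequality,
\[
\ln\E\,\ee^{\Psi}\ge\E'\Psi-(2\ln2-1)\gamma u_i/2.
\]
Now $\E'\Psi=\sum_{t\in T_i}\psi_t(\gamma\mu_t)$, where $\psi_t(y)=\ee^{-2y}\ln(1-\ee^{-\nu_t+y})$. We have $\psi_t(0)=\ln q_t$ and
\[
\psi_t'(0)=-2\ln q_t-\frac{1-q_t}{q_t}=2\ln2-1+o(1),
\]
and $\psi_t''$ is uniformly bounded on $[0,1/2]$. Comparing with \eqref{slack} for $R=T_i$, we obtain
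\[
\sigma_i\ge\gamma u_i\Big(\frac{2\ln2-1}2-O(\gamma)-o(1)\Big).
\]
The bracket is at least $0.1$ once $\gamma$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
Write $\avg{\cdot}$ for the average over $V$. Put $\lambda_i=\ln(kH_i)$ and $\Gamma=\sum_t(\ln^22-f(\nu_t))\ge0$. There are at most $m$ rows, and each has $q_t\ge p/2$. Hence
\[
\sum_ip\ln\frac1{H_i}=\sum_t(\nu_t+p)\ln\frac1{q_t}\le m\ln^22-\Gamma+mp\ln\frac2p=ka-\Gamma+o(k).
\]
Dividing by $\kappa=k(1-O(\ell^{-2}))$ gives
\begin{equation}\label{mean}
\avg\lambda\ge\ln k-a+\Gamma/\kappa-o(1).
\end{equation}
On the other hand, \eqref{crude} gives $\avg{\ee^{\lambda+\sigma}}\le2\ell^{17}$. So for any $I\subseteq V$ of density $\rho>0$, Jensen's inequality gives
\begin{equation}\label{jensen}
\avg{(\lambda+\sigma)_+\ind_I}\le\rho\ln(1+2\ell^{17}/\rho).
\end{equation}
Take $I=V$, and write $\lambda=(\lambda+\sigma)_+-(\lambda+\sigma)_--\sigma$. Since $a-\ln k=O(\ln\ell)$, inequalities \eqref{mean} and \eqref{jensen} show that
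\begin{equation}\label{deficits}
\avg\sigma+\avg{|\lambda|}+\Gamma/\kappa=O(\ln\ell).
\end{equation}

We next count poor rows. By \eqref{quad} and \eqref{deficits}, there are $O(k\ell^{0.2}\ln\ell)$ rows that are not balanced. Suppose that $t$ is balanced but not good. Then it shares a set of columns of mass at least $1/4$ with another balanced row. For each column $i$ in that set, the quantity $\mu_t$ in the proof of Lemma \ref{gain} is at least $1/4-p\ge1/5$. So the number of such rows is at most
\[
20\sum_ipu_i=O(\kappa\avg\sigma)=O(k\ln\ell).
\]
The columns through a poor row have mass $O(\ln\ell)$. An average column therefore contains $O(\ell^{0.2}\ln^2\ell)$ poor rows.

By this estimate, \eqref{deficits} and Markov's inequality, the set $I$ of columns that are not regular has density $\rho=O(\ell^{-0.1}\ln^2\ell)$. Then \eqref{jensen} gives $\avg{\lambda\ind_I}\le o(1)$. By \eqref{mean}, and since $\rho\ln\ell\to0$, the average of $\lambda_i$ over the regular columns is at least $\ln k-a-o(1)$. Jensen's inequality now gives
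\[
\sum_{i\text{ regular}}pH_i=\frac pk\sum_{i\text{ regular}}\ee^{\lambda_i}\ge(1-o(1))\,k\ee^{-a}.
\]

Finally, let $i$ be regular. The bounds on $u_i$ and $|S_v\cap T_i|$ follow from Lemma \ref{gain}. We also have
\[
\sum_{t\in S_i}\ln(1/q_t)=\ln k+O(\ell^{0.1}).
\]
Dense rows contribute $O(\ell^{-2})$ to this sum, and poor rows contribute at most $\ell^{0.3}\ln(2/p)$. Each balanced row contributes $\ln2+o(1)$. Hence $|T_i|=(1+o(1))\log_2k$.
\end{proof}

\end{document}
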